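# Self-normalized Cramér type moderate deviations for order statistics: a sharp threshold for the rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_n$ be i.i.d. centered vectors in $\mathbb R^p$ with uncorrelated coordinates and standardized third absolute moments at most $\gamma>1$. Let $T_{(k)}$ be the $k$th largest coordinatewise self-normalized sum, and $Z_{(k)}$ the $k$th largest of $p$ independent standard normal variables. We prove that
$$\mathbb P(T_{(k)}>x)/\mathbb P(Z_{(k)}>x)\to1$$
uniformly in $p\ge k$ whenever $x\ge0$ and $(1+x)^3n^{-1/2}e^{k\kappa(x)}\to0$. Here $\kappa$ is an explicit discontinuous function that tends to $1/2$ at infinity. The resulting logarithmic bound on $k$ has the best possible constant, both for fixed $x$ and for $1\ll x\ll n^{1/6}$.

For the minimum ($p=k$), put $\lambda=(1+x)^3n^{-1/2}e^{k/2}$. If $k\to\infty$, $x\le n^{1/6}$ and $k(\lambda+\log k)\ll x^2$, the supremum of the ratio over all such laws is $\exp\{(\gamma-1)\lambda+o(1+\lambda)\}$. Hence the constant in the theorem of Qiu, Chen and Shao on the minimum of $k$ self-normalized sums must grow at least doubly exponentially in $k$. Corresponding results hold for moments of order $2+\tau$, $0<\tau\le1$.

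## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. centered random vectors in $\mathbb R^p$, and put
$$T_j=\frac{\sum_{i=1}^nX_{ij}}{(\sum_{i=1}^nX_{ij}^2)^{1/2}},\qquad 1\le j\le p,$$
with $0/0=0$. Let $T_{(1)}\ge\dots\ge T_{(p)}$ be the ordered values. Define $Z_{(k)}$ in the same way from $p$ independent standard normal variables. We ask for which ranks $k$ one has
$$\frac{\mathbb P(T_{(k)}>x)}{\mathbb P(Z_{(k)}>x)}\to1\tag{1.1}$$
when the coordinates are uncorrelated and have bounded standardized moments of order $2+\tau$, $0<\tau\le1$.

For $p=1$, Shao [8] proved (1.1) in the range $0\le x\ll n^{\tau/(4+2\tau)}$, and Jing, Shao and Wang [5] bounded the error by $C(1+x)^{2+\tau}n^{-\tau/2}$. Qiu, Chen and Shao [7, Theorem 2.1] obtained the same range for $k=1$, uniformly in $p$. They deduced it from a theorem on the minimum [7, Theorem 4.1], which for $k$ uncorrelated coordinates reads
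$$\left|\frac{\mathbb P(\min_{j\le k}T_j>x)}{(1-\Phi(x))^k}-1\right|\le C_k\left(\frac{x^{2+\tau}}{n^{\tau/2}}+\frac1{n^{\tau/4}}\right),\qquad 0\le x\le n^{\tau/(4+2\tau)}.\tag{1.2}$$
The constant $C_k$ is not explicit. In their Remark 4.2 they observe that their proof appears to produce iterated exponential growth in $k$. This leaves open whether such growth is necessary, and how fast $k$ may increase with $n$.

Later work has concentrated on the maximum under correlation. Chernozhukov and Chetverikov [2] proved the analogue of (1.1) for $k=1$, with a correlated Gaussian reference and uniformly in $p$, when the correlations stay away from one. Related bounds are due to Wu, Guo and Zhou [11] and Wu et al. [12]. These results control the relative error of the probability of leaving a rectangle, so they do not cover $k\ge2$. Berry–Esseen bounds, such as those of Chang et al. [1] for maxima and Su and Zhao [9] for rectangles, give no relative control of probabilities smaller than the absolute error.

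In this paper we determine the admissible range of $k$ for uncorrelated coordinates. Under third moments, the threshold for fixed $x$ is asymptotic to $(\log n)/(2\kappa(x))$, where $\kappa$ is explicit and jumps whenever $x^2$ is a positive integer. For $\sqrt{K\log K}\le x\ll n^{1/6}$, (1.1) holds uniformly over all ranks $k\le K$, all dimensions and all laws in the moment class if and only if
$$(1+x)^3e^{K/2}\ll\sqrt n .$$
We also show that the iterated exponential growth of $C_k$ is unavoidable.

The proofs borrow two ideas. The first is that deleting $m\le x^2$ observations lowers the level of a self-normalized exceedance from $x$ to no less than $(x^2-m)^{1/2}$. The case $m=1$ is classical in the scalar theory [5], and the general case is used in [11]. The second is Lindeberg replacement with derivative weights that are stable under small perturbations, as in Chernozhukov, Chetverikov and Kato [3]. We combine these with multi-affine extensions of Boolean functions, which makes the estimates multiplicative and free of $p$. Rare large rows have been used for counterexamples with correlations close to one [11, Example 2.3]. Our examples have exactly uncorrelated coordinates.

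Section 2 states the results, and Section 3 applies them to a test for means. The main proofs are in Section 4. They rest on a comparison for truncated arrays, proved in Section 5.

## 2. Main results

We write $\bar\Phi=1-\Phi$ for the normal tail and $\phi$ for the normal density. The notation $a_n\ll b_n$ means $a_n/b_n\to0$. Fix $0<\tau\le1$ and $\gamma>1$. Let $\mathcal P_p$ be the class of laws of centered vectors $X_1\in\mathbb R^p$ with positive variances, correlation matrix $I_p$, and
$$\max_{j\le p}\frac{\mathbb E|X_{1j}|^{2+\tau}}{(\mathbb EX_{1j}^2)^{1+\tau/2}}\le\gamma .$$
For $P\in\mathcal P_p$, $k\le p$ and $x\ge0$, denote the ratio in (1.1) by $\mathcal R_n(P;x,k)$.

Let $\Psi(t)=\bar\Phi(\sqrt t)$ for $t\ge0$ and $\Psi(t)=1$ for $t<0$. Define
$$\delta=\frac{(1+x)^{2+\tau}}{n^{\tau/2}},\qquad \kappa(x)=\max_{m=1,2,\dots}\frac1m\log\frac{\Psi(x^2-m)}{\Psi(x^2)}.\tag{2.1}$$
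The integer $m$ counts exceptionally large observations. We check in Section 4.1 that
$$\frac12\le\kappa(x)\le\frac12+\frac{\log(3+3x)}{x^2},\qquad \sup_{x\ge0}\kappa(x)=\kappa(1-)=\kappa_*:=-\log\bar\Phi(1).\tag{2.2}$$

**Theorem 2.1.** *For every $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon,\tau,\gamma$, such that*
$$|\mathcal R_n(P;x,k)-1|\le\varepsilon\exp\big(C\delta e^{k\kappa(x)}\big)\tag{2.3}$$
*for all $n\ge1$, $p\ge k\ge1$, $P\in\mathcal P_p$ and $0\le x\le n^{\tau/(4+2\tau)}$. In particular, (1.1) holds uniformly in $p$ and $P$ if $\delta e^{k\kappa(x)}\to0$.*

For $k=1$ this recovers the one-sided part of [7, Theorem 2.1]. To describe its sharpness, put
$$\Delta_n(x,K)=\max_{k\le K}\ \sup_{p\ge k}\ \sup_{P\in\mathcal P_p}|\mathcal R_n(P;x,k)-1|,\qquad K^*=\frac{\log(1/\delta)}{\kappa(x)}.$$

**Theorem 2.2.** *Let $0\le x=x_n\ll n^{\tau/(4+2\tau)}$, and let $K=K_n$ be a positive integer.*

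*(i) If $K^*-K\to\infty$, then $\Delta_n(x,K)\to0$.*

*(ii) Suppose that $x$ is fixed and $K\ge K^*+4(\log\log n)/\kappa(x)$, or that $x\to\infty$ and $K\ge(1+\eta)K^*$ for a fixed $\eta>0$. Then $\Delta_n(x,K)\to\infty$.*

*(iii) If $x^2\ge K\log K$, then $\Delta_n(x,K)\to0$ if and only if $\delta e^{K/2}\to0$.*

*The failures in (ii) and (iii) already occur with $p=k$.*

*Table 1. The threshold for fixed $x$ under third moments. The column $1-$ is the limit as $x\uparrow1$.*

| $x$ | $0$ | $1-$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|---|
| $\kappa(x)$ | 0.693 | 1.841 | 1.148 | 0.773 | 0.661 |
| $\lim K^*/\log n$ | 0.721 | 0.272 | 0.436 | 0.647 | 0.757 |

**Remark 2.1.** For independent coordinates, the bound of [5] and (4.4) below give (1.1) whenever $k\ll1/\delta$. The theorem of [7] shows that independence may be replaced by zero correlation for the maximum with no loss of range. For order statistics, that replacement reduces the admissible rank to the order of $\log(1/\delta)$.

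The obstruction also appears when $p$ is much larger than $k$.

**Proposition 2.1.** *Let $1\ll x\ll n^{\tau/(4+2\tau)}$ and $(2+\eta)\log(1/\delta)\le k=O(\log n)$ for a fixed $\eta>0$. For every sequence $p\ge k$ with $p\bar\Phi(x)\ll k$, there are laws $P_n\in\mathcal P_p$ such that $\mathcal R_n(P_n;x,k)\to\infty$.*

For the minimum at high levels, we can identify the worst case at and beyond the threshold.

**Theorem 2.3.** *Put $\lambda=\delta e^{k/2}$. If $k\to\infty$, $0\le x\le n^{\tau/(4+2\tau)}$ and $k(\lambda+\log k)\ll x^2$, then*
$$\log\sup_{P\in\mathcal P_k}\frac{\mathbb P(\min_{j\le k}T_j>x)}{\bar\Phi(x)^k}=(\gamma-1)\lambda+o(1+\lambda).\tag{2.4}$$
*Consequently, any constants for which (1.2) holds over $\mathcal P_k$ satisfy*
$$C_k\ge\exp\{(\gamma-1-o(1))e^{k/2}\}\qquad(k\to\infty).\tag{2.5}$$

**Remark 2.2.** Theorem 4.1 of [7] includes the identity correlation matrix, so (2.5) applies to its constant. Our upper bounds concern one-sided statistics and uncorrelated coordinates only. They give no rate in $\delta$, so we do not claim an upper bound for $C_k$ itself.

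## 3. A test based on the $k$th largest $t$-statistic

Consider testing $H_0:\mathbb EX_1=0$. For $0<\alpha\le\mathbb P(Z_{(k)}>0)$, define $x_\alpha\ge0$ by $\mathbb P(Z_{(k)}>x_\alpha)=\alpha$, and reject when $T_{(k)}>x_\alpha$. For $x_\alpha^2<n$, this means that at least $k$ Student statistics exceed $x_\alpha\{(n-1)/(n-x_\alpha^2)\}^{1/2}$.

This is Wilkinson's combination rule [10] with normal marginal calibration. Its critical value is also that of the generalized Šidák procedure [4]. The next result says when small nominal levels can be trusted.

**Proposition 3.1.** *Fix $0<\theta<\tau/(4+2\tau)$ and $c>0$, and put*
$$c_*=\min\Big\{\frac{\tau}{2\kappa_*},\ \tau-(4+2\tau)\theta\Big\}.$$
*Consider all $k\le c\log n$, $p\ge k$, $P\in\mathcal P_p$ and levels $\alpha$ as above with*
$$\log p+k^{-1}\log(1/\alpha)\le n^{2\theta}/2.\tag{3.1}$$
*If $c<c_*$, the ratio of the null rejection probability to $\alpha$ tends to one uniformly. If $c>c_*$, its supremum tends to infinity.*

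Under third moments, $c_*=\min\{0.2715\ldots,\,1-6\theta\}$.

## 4. Proof of main results

Throughout, $A$ denotes absolute constants and $C$ denotes constants depending only on $\varepsilon,\tau,\gamma$. We write
$$y=1+x,\qquad q=\bar\Phi(x),\qquad Q=\mathbb P(Z_{(k)}>x),\qquad\Lambda=\delta e^{k\kappa(x)}.$$

### 4.1. Preliminaries

The Mills ratio bound $\phi(z)/\bar\Phi(z)\le1+z_+$ gives
$$q\ge e^{-y^2},\qquad \bar\Phi(z-h)\le e^{yh}\bar\Phi(z)\quad(z\le x,\ h\ge0).\tag{4.1}$$
The function $L(t)=-\log\Psi(t)$, $t\ge0$, satisfies
$$\frac1{2L'(t)}=\int_0^\infty e^{-s-s^2/(2t)}\,ds\qquad(t>0).$$
It is therefore concave, with $L'\ge1/2$ and $L(0)=\log2$. Hence, for $x>0$ and $0\le d\le x^2$,
$$e^{d/2}\le\frac{\Psi(x^2-d)}q\le e^{\bar\kappa d},\qquad\text{where }\ \bar\kappa=\frac{L(x^2)}{x^2}\le\frac12+\frac{\log(3y)}{x^2}.\tag{4.2}$$
The terms with $m>x^2$ in (2.1) are also at most $\bar\kappa$, so $\kappa(x)\le\bar\kappa$. Moreover, $\bar\kappa$ decreases in $x$, and $\kappa(x)=L(x^2)$ for $x<1$. These facts give (2.2).

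Let $U_n$ be a sum of $n$ independent Rademacher variables, divided by $\sqrt n$. Cramér's theorem [6, Chapter VIII] gives a relative tail error $O(z^4/n+(1+z)/\sqrt n)$ for $0\le z\le3n^{1/6}$, because the third cumulant vanishes. Together with the Berry–Esseen theorem for $z<0$, this yields
$$\sup_{z\le3n^{1/6}}\left|\frac{\mathbb P(U_n>z)}{\bar\Phi(z)}-1\right|\le An^{-1/3}.\tag{4.3}$$

Call a function $f$ of subsets $I\subset\{1,\dots,p\}$ *admissible* if it is not identically zero and
$$f(I)=\prod_s\mathbf 1\{|I\cap B_s|\ge k_s\}$$
for some sets $B_s$ and positive integers $k_s$ with $\sum_sk_s\le2k$. For $u\in[0,1]^p$, let $\mathbb P_u$ be the law under which $I$ contains each $j$ independently with probability $u_j$. Put $F_f(u)=\mathbb P_u(f(I)=1)$. This function is nondecreasing and affine in each variable.

Every $I$ with $f(I)=1$ has a subset of size at most $2k$ with the same property. Retaining each element of $I$ with probability $1/c$ therefore gives the first inequality below, and the second is immediate:
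$$F_f(u')\le c^{2k}F_f(u)\quad(u'\le cu,\ c\ge1),\qquad F_f(u)\ge\big(\min_ju_j\big)^{2k}.\tag{4.4}$$

For the upper bounds we may assume unit variances. Take $\varepsilon\le1/8$ smaller than a suitable absolute constant, and set
$$\xi_{ij}=\frac{X_{ij}}{\sqrt n},\qquad\beta=\Big(\frac k\varepsilon\Big)^2,\qquad b=\frac1{A_0k\beta y},\qquad\bar\xi_{ij}=\xi_{ij}\mathbf 1\{|\xi_{ij}|\le b\}.$$
The absolute constant $A_0\ge1$ is fixed in Section 5. Let $\bar T_j$ be the self-normalized sums of the truncated array. With $\zeta=\gamma n^{-1-\tau/2}$, we have
$$\mathbb E|\xi_{ij}|^{2+\tau}\le\zeta,\qquad n\zeta b^{-2-\tau}\le Ck^9\delta.\tag{4.5}$$

**Proposition 4.1.** *Assume that $0\le x\le n^{\tau/(4+2\tau)}$ and*
$$n\ge n_0(\varepsilon,\tau,\gamma),\qquad k\le3\log n,\qquad pq\le2k/\varepsilon.\tag{4.6}$$

*(i) Let $0\le m<4y^2$. Let $w_j$ and $v_j$ be the sums of $\bar\xi_{ij}$ and $\bar\xi_{ij}^2$ over a fixed set of $n-m$ rows, and put $\mathcal V=\{\min_jv_j<1-\varepsilon\}$. For $z_j\in[-y,x]\cup\{-\infty\}$, let*
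$$J=\{j:z_j=-\infty\ \text{ or }\ w_j>z_j\sqrt{v_j}\}.$$
*Then every admissible $f$ satisfies*
$$\mathbb P(\{f(J)=1\}\cup\mathcal V)\le e^{A\varepsilon+Ck^9\delta}F_f(\bar\Phi(z_1),\dots,\bar\Phi(z_p)).\tag{4.7}$$

*(ii) We have $|\mathbb P(\bar T_{(k)}>x)/Q-1|\le A\varepsilon e^{Ck^9\delta}$.*

The proof is given in Section 5. If all $z_j=-\infty$, then (4.7) holds trivially for every $m$.

### 4.2. Proof of Theorem 2.1

It suffices to prove (2.3) with $A\varepsilon$ in place of the factor $\varepsilon$.

*Step 1. Reduction to (4.6).* Since $Q\ge q^k$, we always have $|\mathcal R_n-1|\le e^{ky^2}$. This proves (2.3) if $\Lambda\ge ky^2$. Otherwise $e^{k/2}<k\sqrt n$, so $k\le2\log n+A$. For $n<n_0$, the quantity $ky^2$ is then bounded and $\Lambda\ge n_0^{-1/2}$, so (2.3) follows by enlarging $C$.

Next let $p_0=\lceil k/(\varepsilon q)\rceil$, so that $p_0q\le2k/\varepsilon$. By Chebyshev's inequality, $Q\ge1-4\varepsilon$ for $p\ge p_0$. Adding coordinates can only increase $T_{(k)}$. Thus the error for $p>p_0$ is at most $8\varepsilon$ plus the error for the first $p_0$ coordinates. We may therefore assume (4.6).

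*Step 2. Deleting rows.* For a set $M$ of rows and a set $S$ of $k$ columns, let $\mathcal D_{M,S}$ be the event that
$$M=\Big\{i:\max_{j\in S}|\xi_{ij}|>b\Big\}$$
and that either $\min_{j\in S}T_j>x$ or $\min_{j\in S}\bar T_j>x$. Put $\mathcal D_M=\bigcup_S\mathcal D_{M,S}$. On $\mathcal D_\varnothing$, both $T_{(k)}$ and $\bar T_{(k)}$ exceed $x$. Hence
$$|\mathbb P(T_{(k)}>x)-\mathbb P(\bar T_{(k)}>x)|\le\sum_{M\ne\varnothing}\mathbb P(\mathcal D_M).\tag{4.8}$$

Fix $M$ with $|M|=m\ge1$, and condition on the rows in $M$. Let $w_j,v_j,\mathcal V$ refer to the other rows. Define
$$B_i=\{j:|\xi_{ij}|>b\},\qquad\mathcal S=\{S:|S|=k,\ S\cap B_i\ne\varnothing\text{ for all }i\in M\},$$
and let $m_j$ be the number of $i\in M$ with $|\xi_{ij}|>1/(8y)$. Set $z_j=-\infty$ if $m_j>x^2$ or $m\ge4y^2$. Otherwise set
$$z_j=\sqrt{x^2-m_j}-\frac{m-m_j}{4y}\in[-y,x].$$
In every case, (2.1), (2.2) and (4.1) give
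$$q\le u_j:=\bar\Phi(z_j)\le qc_j,\qquad c_j=\exp\{\kappa(x)m_j+(m-m_j)/4\}.\tag{4.9}$$

On $\mathcal D_{M,S}$ we have $S\in\mathcal S$. We claim that, off $\mathcal V$, we also have $S\subset J$.

To see this, take $j\in S$ with $z_j$ finite. From the column whose self-normalized sum exceeds $x$, truncated or not, delete the $m_j$ positions just counted. Let $w'$ and $v'$ be the sum and sum of squares of the remaining entries, and let $v''$ be the deleted sum of squares. If $w'\le\sqrt{(x^2-m_j)v'}$, then by Cauchy–Schwarz the whole sum is at most
$$\sqrt{(x^2-m_j)v'}+\sqrt{m_jv''}\le x\sqrt{v'+v''},$$
a contradiction. Thus $w'>\sqrt{(x^2-m_j)v'}$. Truncation does not change column $j$ outside $M$, so $v'\ge v_j\ge1/4$ and $w'\le w_j+(m-m_j)/(8y)$. It follows that $w_j>z_j\sqrt{v_j}$, as claimed.

*Step 3. Summing over $S$.* Write $\mathbb P_M$ for the conditional probability. We show that
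$$\mathbb P_M(\mathcal D_M)\le C^me^{C\Lambda}\,Q\binom pk^{-1}\sum_{S\in\mathcal S}\prod_{j\in S}c_j.\tag{4.10}$$
We may assume $\mathcal S\ne\varnothing$. Note that $k^9\delta\le C\Lambda$.

If $m>k$, apply (4.7) to $f(I)=\mathbf 1\{S\subset I\}$ and sum over $S\in\mathcal S$. Then (4.10) follows from (4.9) and
$$Q\ge\binom pkq^k(1-q)^p\ge\binom pkq^ke^{-4k/\varepsilon}\ge C^{-m}\binom pkq^k.$$

If $m\le k$, apply (4.7) to the admissible function
$$f(I)=\mathbf 1\{|I|\ge k\}\prod_{i\in M}\mathbf 1\{I\cap B_i\ne\varnothing\}.$$
When $f(I)=1$, some $m$-subset of $I$ meets every $B_i$. Hence $I$ contains at least $\binom{|I|-m}{k-m}$ members of $\mathcal S$. Let $N$ be $k$ plus a binomial variable with parameters $p-k$ and $q$. Since $u_j\ge q$,
$$F_f(u)\le\sum_{S\in\mathcal S}\Big(\prod_{j\in S}u_j\Big)\,\mathbb E\binom{N-m}{k-m}^{-1}.\tag{4.11}$$
Now
$$\binom{N-m}{k-m}^{-1}=\frac{\binom Nm}{\binom km}\cdot\binom Nk^{-1}.$$
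The first factor increases in $N$ and the second decreases, so the expectation of the product is at most the product of the expectations. Vandermonde's identity gives $\mathbb E\binom Nm\le(k+pq)^m/m!$, and $m!\binom km\ge(k/e)^m$. The first factor therefore has expectation at most $\{e(1+2/\varepsilon)\}^m$. Counting the $k$-subsets of the Gaussian exceedance set gives the identity
$$Q=\binom pkq^k\,\mathbb E\binom Nk^{-1}.$$
Substituting these facts and (4.9) into (4.11) proves (4.10).

*Step 4. Averaging over the deleted rows.* Let $a_{ij}=\kappa(x)$ if $|\xi_{ij}|>1/(8y)$, and $a_{ij}=1/4$ otherwise. For fixed $S$,
$$\mathbf 1\{S\in\mathcal S\}\prod_{j\in S}c_j=\prod_{i\in M}Y_i,\qquad Y_i=\mathbf 1\{B_i\cap S\ne\varnothing\}\exp\Big(\sum_{j\in S}a_{ij}\Big).$$
The $Y_i$ are independent. By convexity, $\exp(\sum_{j\in S}a_{ij})\le k^{-1}\sum_{j\in S}e^{ka_{ij}}$. Markov's inequality, (4.5) and $\kappa(x)\ge1/2$ then give
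$$n\mathbb EY_i\le Ck^{10}\delta e^{k/4}+8^3\gamma\,\delta e^{k\kappa(x)}\le C\Lambda.$$
Consequently,
$$\sum_{|M|=m}\mathbb P(\mathcal D_M)\le Qe^{C\Lambda}\frac{(C\Lambda)^m}{m!},\qquad m\ge1.\tag{4.12}$$
The right side of (4.8) is thus at most $Qe^{C\Lambda}(e^{C\Lambda}-1)$. Since
$$e^t-1\le\varepsilon e^{(1+1/\varepsilon)t}\qquad(t\ge0),\tag{4.13}$$
Proposition 4.1(ii) completes the proof. ∎

### 4.3. The examples

Let $k\to\infty$ with $k=O(\log n)$, and let $a=a_n$ satisfy $\liminf a/n^{1/3}>0$. Put
$$\pi=\frac{\gamma-1}{(1+3/k)\,a^{2+\tau}}.$$
Write $1_k$ for the vector of ones and $e_j$ for the coordinate vectors. Let $P_{k,a}$ be the law of a vector equal to

- $a1_k$ with probability $\pi$;
- $-(a/k)1_k$ with probability $k\pi$;
- $ak^{-2/\tau}(e_j-e_l)$ with probability $\frac12(1+1/k)k^{4/\tau}\pi$, for each ordered pair $j\ne l$;
- a vector of independent Rademacher variables otherwise.

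The first three cases have total probability $\pi_*\le k^{2+4/\tau}\pi$, so $k\pi_*\to0$. The mean is zero, and each off-diagonal covariance equals
$$\pi a^2+\pi a^2/k-(1+1/k)\pi a^2=0.$$
Each variance is at least $1-\pi_*$. Each absolute moment of order $2+\tau$ is at most
$$1+\pi a^{2+\tau}(1+2/k)=\gamma-\frac{\gamma-1}{k+3}.$$
Thus $P_{k,a}\in\mathcal P_k$ for large $n$.

Suppose that a column has $m$ entries equal to $a$ and $n-m$ Rademacher entries. With $z=\sqrt{n-m}/a$, its self-normalized sum is $(zU_{n-m}+m)/\sqrt{z^2+m}$. Since $x\sqrt{z^2+m}\le(x^2+z^2+m)/2$, this exceeds $x$ whenever
$$U_{n-m}>t_m:=\frac{x^2+z^2-m}{2z}.\tag{4.14}$$
The columns are independent given the types of the rows. Therefore
$$\mathcal R_n(P_{k,a};x,k)\ge(1-\pi_*)^n\sum_{0\le m<n}\binom nm\pi^m\left(\frac{\mathbb P(U_{n-m}>t_m)}q\right)^k.\tag{4.15}$$

**Lemma 4.1.** *Let $\lambda=\delta e^{k/2}$ and $a=\sqrt n/x$. If $k\to\infty$, $0<x\le n^{\tau/(4+2\tau)}$ and $k(1+\lambda)\ll x^2$, then*
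$$\log\mathcal R_n(P_{k,a};x,k)\ge(\gamma-1)\lambda-o(1+\lambda).$$

*Proof.* Eventually $\lambda\le x^2$, which gives $k\le\log n$. Also $n\pi\sim(\gamma-1)\delta$ and $n\pi_*=o(\lambda)$.

Fix $D>\gamma$ and consider $m\le D(1+\lambda)$. Such $m$ are $o(x^2)$, hence $o(n^{1/3})$, so $\binom nm\sim n^m/m!$ uniformly. Since $z=x\sqrt{1-m/n}$,
$$t_m=x+\frac{(x-z)^2-m}{2z}\le x-h,\qquad h=\frac m{2x}-\frac{xm^2}{n^2}\in[0,x].$$
Moreover,
$$x^2-(x-h)^2\ge m-\frac{2x^2m^2}{n^2}-\frac{m^2}{4x^2}.$$
By (4.2) and (4.3), the $k$th power in (4.15) is at least $\exp\{km/2-o(1+\lambda)\}$, uniformly in these $m$.

Put $\mu=n\pi e^{k/2}\sim(\gamma-1)\lambda$. Markov's inequality for a Poisson variable gives
$$\mathcal R_n\ge e^{-o(1+\lambda)}\sum_{m\le D(1+\lambda)}\frac{\mu^m}{m!}\ge(1-\gamma/D)\,e^{\mu-o(1+\lambda)}.$$
Since $D$ is arbitrary, the lemma follows. ∎

*Proof of Proposition 2.1.* Here we use a different law. Let
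$$a=\Big(\frac{n-1}{x^2-1}\Big)^{1/2},\qquad\pi'=\frac{\gamma-1}{4k^2a^{2+\tau}}.$$
With probability $1-\pi'$, a row has independent Rademacher entries. Otherwise its entries are independent, equal to $a$ with probability $1-1/k$ and to $-(k-1)a$ with probability $1/k$.

Both components are centered product laws, so the coordinates are uncorrelated. The variances are at least $1-\pi'$, and the absolute moments of order $2+\tau$ are at most $(1+\gamma)/2$. The law thus belongs to $\mathcal P_p$ for large $n$.

The probability of exactly one row of the second type is asymptotic to $(\gamma-1)\delta/(4k^2)$. Given the position of that row, the columns are independent. By (4.14) with $t_1=\sqrt{x^2-1}$, (4.2) and (4.3), each $T_j$ then exceeds $x$ with probability at least
$$q'=(1-1/k)(1-An^{-1/3})e^{1/2}q.$$
The conditional probability of $T_{(k)}>x$ is therefore at least $\binom pk(q')^ke^{-2pq'}$, whereas $Q\le\binom pkq^k$. Since $pq\ll k$ and $\delta\ge e^{-k/(2+\eta)}$, we obtain $\mathcal R_n\ge\delta e^{k/2-o(k)}\to\infty$. ∎

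### 4.4. Proof of Theorem 2.2

Part (i) follows from Theorem 2.1, because $\delta e^{K\kappa(x)}=e^{-\kappa(x)(K^*-K)}$ and $\kappa(x)\ge1/2$.

For (ii) with $x\to\infty$, take $p=k=\lceil(2+\eta)\log(1/\delta)\rceil$. Since $\kappa(x)\to1/2$, eventually $k\le K$, and Proposition 2.1 applies.

For (ii) with $x$ fixed, let $m$ attain the maximum in (2.1). Take
$$k=\Big\lceil K^*+\frac{4\log\log n}{\kappa(x)}\Big\rceil,\qquad z=\max\Big\{\sqrt{(x^2-m)_+},\frac1k\Big\},\qquad a=\frac{\sqrt{n-m}}z.$$
Then $n\pi_*\to0$ and $n\pi\ge c\delta k^{-3}$, where $c$ denotes positive constants not depending on $n$. For large $n$, the threshold in (4.14) satisfies
$$t_m=\sqrt{x^2-m}\ \text{ if }m<x^2,\qquad t_m=\frac1{2k}\ \text{ if }m=x^2,\qquad t_m\le-ck\ \text{ if }m>x^2.$$
In each case (4.3) gives $\mathbb P(U_{n-m}>t_m)^k\ge c\Psi(x^2-m)^k$. Keeping only this term of (4.15), we find
$$\mathcal R_n\ge c\big(\delta k^{-3}e^{k\kappa(x)}\big)^m\ge c\big(k^{-3}\log^4n\big)^m\to\infty.$$

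For (iii), the condition $x^2\ge K\log K$ and (2.2) show that $K(\kappa(x)-1/2)$ is bounded. Sufficiency thus follows from Theorem 2.1.

Conversely, suppose that $\delta e^{K/2}\ge c>0$ along a subsequence. Let $k\le K$ be the least positive integer with $\delta e^{k/2}\ge c$. Since $\delta\to0$, we have $k\to\infty$, eventually $\delta e^{k/2}\le c\sqrt e$, and $k/x^2\le1/\log K\to0$. Lemma 4.1 gives $\liminf\mathcal R_n\ge e^{(\gamma-1)c}>1$ along that subsequence. ∎

### 4.5. Proof of Theorem 2.3

The lower bound in (2.4) is Lemma 4.1. For the upper bound, fix $\varepsilon$ and let $p=k$. The assumptions and (4.2) give $k\bar\kappa=k/2+o(1)$ and $\Lambda\sim\lambda\ll x^2$. They also give (4.6) for large $n$.

We have $\{\min_jT_j>x\}\subset\bigcup_M\mathcal D_M$, where $M$ may now be empty. By (4.12),
$$\frac1Q\sum_{|M|>x^2}\mathbb P(\mathcal D_M)\le e^{C\Lambda-x^2}\sum_{m\ge0}\frac{(eC\Lambda)^m}{m!}\to0.\tag{4.16}$$

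For $|M|\le x^2$ we refine the deletion step. Suppose that a column has self-normalized sum greater than $z\in[1,x]$. Delete an entry $t$, leaving sum $w$ and sum of squares $v\ge1-\varepsilon$. With $r=t/\sqrt v$,
$$\frac w{\sqrt v}>z\sqrt{1+r^2}-r=\Big\{z^2-1+\big(\sqrt{1+r^2}-zr\big)^2\Big\}^{1/2}.$$
The squared level thus falls by at most $1$. If $xt\le1-2\varepsilon$, then $zr\le1-\varepsilon$, and it falls by at most $1-\varepsilon^2$.

Accordingly, put $d_{ij}=1$ if $x\xi_{ij}>1-2\varepsilon$, and $d_{ij}=1-\varepsilon^2$ otherwise. Delete the rows of $M$ one at a time. Since $|M|\le x^2$, the level is at least one before each deletion. On $\mathcal D_M\setminus\mathcal V$ we obtain
$$w_j>\Big(x^2-\sum_{i\in M}d_{ij}\Big)^{1/2}\sqrt{v_j}\qquad\text{for all }j\le k.$$
Conditioning on the rows in $M$ and using (4.7) and (4.2), we get
$$\mathbb P(\mathcal D_M)\le Qe^{A\varepsilon+Ck^9\delta}(\mathbb EY)^{|M|},\qquad Y=\mathbf 1\Big\{\max_j|\xi_{1j}|>b\Big\}\exp\Big(\bar\kappa\sum_jd_{1j}\Big).\tag{4.17}$$

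Let $h=(1-2\varepsilon)\sqrt n/x$, which tends to infinity. The convexity argument of Step 4 gives
$$n\mathbb EY\le Ck^{10}\delta e^{k\bar\kappa(1-\varepsilon^2)}+e^{k\bar\kappa}\,n\max_j\mathbb P(X_{1j}>h).$$
The first term is $o(\lambda)$. For the second, Jensen's inequality gives
$$\mathbb E\big(|X_{1j}|^{2+\tau};|X_{1j}|\le h\big)\ge(1-\gamma h^{-\tau})^{1+\tau/2}\to1,$$
so $\mathbb P(X_{1j}>h)\le(\gamma-1+o(1))h^{-2-\tau}$. Hence
$$n\mathbb EY\le(\gamma-1+o(1))(1-2\varepsilon)^{-3}\lambda.$$

Sum (4.17) over $|M|\le x^2$, add (4.16), and use $k^9\delta=o(\lambda)$. Uniformly over $\mathcal P_k$,
$$\log\mathcal R_n\le A\varepsilon+(\gamma-1)(1-2\varepsilon)^{-3}\lambda+o(1+\lambda).$$
Letting $\varepsilon\to0$ proves (2.4).

For (2.5), take $x=n^{\tau/(4+2\tau)}$ with $n=n_k$ so large that $ke^{k/2}\ll x^2$. Then $\delta\to1$, and the right side of (1.2) is at most $2C_k$. Now apply (2.4). ∎

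### 4.6. Proof of Proposition 3.1

Since $\alpha\le(pe^{-x_\alpha^2/2})^k$, condition (3.1) implies $x_\alpha\le n^\theta$.

Let $c<c_*$. By (2.2), there are $x_0$ and $\eta>0$ such that $c\kappa(x)\le\tau/2-(2+\tau)\theta-\eta$ for $x\ge x_0$. Thus $\Lambda=O(n^{-\eta})$ for $x_0\le x\le n^\theta$. For $x\le x_0$ we have $\Lambda=O(n^{c\kappa_*-\tau/2})\to0$. Theorem 2.1 gives the first assertion.

If $c>\tau/(2\kappa_*)$, apply Theorem 2.2(ii) with a fixed $x<1$ close enough to one. If $c>\tau-(4+2\tau)\theta$, apply it with $x=n^\theta/2$. In both cases the example has $p=k$ and $\alpha=q^k$. By (4.1), it satisfies (3.1) for large $n$. ∎

## 5. Proof of Proposition 4.1

### 5.1. A preliminary lemma

Let $g(t)=1/(1+e^{-t})$. The weights in the next lemma do not depend on $t$, which is what allows us to use only marginal moments.

**Lemma 5.1.** *Let $f$ be admissible. Let $\ell_1,\dots,\ell_p\in C^3[-b,b]$ satisfy $|\ell_j^{(r)}|\le(kb)^{-r}$ for $r=1,2,3$. For $t\in[-b,b]^p$, put $u_j(t)=g(\ell_j(t_j))$ and $H(t)=F_f(u(t))$. Then $e^{-2}\le H(t)/H(0)\le e^2$, and*
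$$\sum_j|\partial_jH(0)|\le\frac{AH(0)}b,\qquad\sum_{j,l}|\partial_j\partial_lH(0)|\le\frac{AH(0)}{b^2}.\tag{5.1}$$
*Moreover, there are $\omega_j\ge0$ with $\sum_j\omega_j\le1$ such that the second order Taylor polynomial $H_2$ at zero satisfies*
$$|H(t)-H_2(t)|\le\frac{AH(0)}{b^3}\sum_j\omega_j|t_j|^3\qquad\text{for all }t\in[-b,b]^p.\tag{5.2}$$

*Proof.* We have $|\ell_j(t_j)-\ell_j(0)|\le1/k$, and $\log g$ is 1-Lipschitz. The first assertion therefore follows from (4.4).

Call $B_s$ *tight* for $I$ if $|I\cap B_s|\le k_s+2$. Let $I^*$ consist of the elements of $I$ that lie in some tight set. Then $|I^*|\le\sum_s(k_s+2)\le6k$. For a nonempty set $D$ of at most three indices, put
$$\nabla_Df(I)=\sum_{D'\subset D}(-1)^{|D\setminus D'|}f((I\setminus D)\cup D').$$
This does not depend on $I\cap D$, and its mean under $\mathbb P_u$ is the mixed derivative $\partial_DF_f(u)$. Hence
$$\Big(\prod_{j\in D}u_j\Big)\partial_DF_f(u)=\mathbb E_u\big[\mathbf 1\{D\subset I\}\nabla_Df(I)\big].$$

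Let $D\subset I$. If $f(I)=0$, then $\nabla_Df(I)=0$ by monotonicity. If some $j\in D$ lies in no tight set, then every constraint involving $j$ survives the removal of $D$, and the terms of $\nabla_Df(I)$ cancel in pairs. So only the event $\{f(I)=1,\ D\subset I^*\}$ contributes, and on it $|\nabla_Df(I)|\le8$.

For $r\le3$ we have $|g^{(r)}|\le g$, so $|\partial_j^ru_j|\le5(kb)^{-r}u_j$. Since $F_f$ is affine in each variable, it follows that
$$|\partial_{j_1}\cdots\partial_{j_r}H(t)|\le A(kb)^{-r}\,\mathbb P_{u(t)}\big(f(I)=1,\ j_1,\dots,j_r\in I^*\big)\tag{5.3}$$
for $1\le r\le3$ and any indices, distinct or not. Summing and using $|I^*|\le6k$ gives (5.1).

For (5.2), let $E_s$ be the event that $f(I)=1$ and $B_s$ is tight. We omit those $s$ for which $E_s$ is empty. Let $\nu_{s,t}$ be the conditional law of $I\cap B_s$ given $E_s$, under $\mathbb P_{u(t)}$. For $W\subset B_s$ with $|W|\le k_s+2$,
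$$\mathbb P_{u(t)}(E_s,\ I\cap B_s=W)=\prod_{j\in B_s}(1-u_j(t))\cdot\exp\Big(\sum_{j\in W}\ell_j(t_j)\Big)\cdot F_f(u^W(t)).$$
Here $u^W(t)$ equals $1$ on $W$, $0$ on $B_s\setminus W$, and $u(t)$ elsewhere.

The first factor does not depend on $W$. Relative to $t=0$, the second changes by a factor of at most $e^4$ in either direction, since $|W|\le4k$. By (4.4), the third changes by a factor of at most $e^2$. Hence $\nu_{s,t}\le e^{12}\nu_{s,0}$.

Define
$$\omega_j=\frac1{6k}\sum_s\nu_{s,0}\{W:j\in W\},$$
so that $\sum_j\omega_j\le1$. For $0\le\varrho\le1$, (5.3) and Hölder's inequality give
$$\begin{aligned}
\Big|\frac{d^3}{d\varrho^3}H(\varrho t)\Big|
&\le\frac A{(kb)^3}\,\mathbb E_{u(\varrho t)}\Big[f(I)\Big(\sum_{j\in I^*}|t_j|\Big)^3\Big]\\
&\le\frac A{kb^3}\sum_s\mathbb E_{u(\varrho t)}\Big[\mathbf 1_{E_s}\sum_{j\in I\cap B_s}|t_j|^3\Big]
\le\frac{AH(0)}{b^3}\sum_j\omega_j|t_j|^3 .
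\end{aligned}$$
The last step uses $\mathbb P_{u(\varrho t)}(E_s)\le H(\varrho t)\le e^2H(0)$ and the comparison of the conditional laws. Taylor's theorem gives (5.2). ∎

### 5.2. Completion of the proof

Under (4.6), $y\le2n^{1/6}$ and $1/b\le Cn^{1/6}\log^3n$. We may therefore choose $n_0$ so that
$$n^{-1/2}\le b,\qquad n^{-1/3}\le\frac\varepsilon k,\qquad\frac{4y^2}n+\gamma(b\sqrt n)^{-\tau}\le\frac\varepsilon2.$$
Coordinates with $z_j=-\infty$ always belong to $J$. We remove them from $f$ by lowering the corresponding $k_s$ and discarding constraints that become vacuous. This preserves admissibility, so in Steps 2–4 all $z_j$ are finite.

*Step 1. Small denominators.* We have $\mathbb Ev_j\ge1-\varepsilon/2$ and $\sum_i\mathbb E\bar\xi_{ij}^4\le b^2$. The exponential Markov inequality, with $e^{-t}\le1-t+t^2/2$ for $t\ge0$, gives
$$\mathbb P(v_j<1-\varepsilon)\le\exp\{-\varepsilon^2/(8b^2)\}.$$
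Since $p\le(2k/\varepsilon)e^{y^2}$ and $\varepsilon$ is small,
$$\mathbb P(\mathcal V)\le\frac{2k}\varepsilon\exp\Big(y^2-\frac{k^6y^2}{8\varepsilon^2}\Big)\le\varepsilon q^{2k}.\tag{5.4}$$

*Step 2. Replacing the rows.* Fix a smooth function $\sigma$ on $[0,\infty)$ with $\sigma(v)=\sqrt v$ for $v\ge1/4$. Its first three derivatives are bounded. Define
$$u_j^\pm=g\big(\beta y\{w_j-z_j\sigma(v_j)\}\pm\log\beta\big).$$
We replace the rows $\bar\xi_i$, one at a time, by independent rows $\xi_i^\circ$ whose entries are independent and uniform on $\{\pm n^{-1/2}\}$.

Given the other rows, $F_f(u^\pm)$ is a function $H$ of the row being replaced. It has the form in Lemma 5.1, with
$$\ell_j(t)=\beta y\{w+t-z_j\sigma(v+t^2)\}\pm\log\beta,$$
where $w$ and $v\ge0$ come from the other entries of column $j$. Since $|z_j|\le y$ and $|t|\le1/y$, there is an absolute constant $A_0\ge1$ such that
$$|\ell_j^{(r)}|\le(A_0\beta y)^r=(kb)^{-r},\qquad r=1,2,3.$$
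This fixes $A_0$.

The coordinates of $\xi_i$ are centered and uncorrelated, with variance $1/n$. Thus (4.5) yields
$$|\mathbb E\bar\xi_{ij}|\le\zeta b^{-1-\tau},\qquad\Big|\mathbb E\bar\xi_{ij}\bar\xi_{il}-\frac{\mathbf 1\{j=l\}}n\Big|\le2\zeta b^{-\tau},\qquad\mathbb E|\bar\xi_{ij}|^3\vee\mathbb E|\xi^\circ_{ij}|^3\le\zeta b^{1-\tau}.$$
Lemma 5.1 now gives
$$|\mathbb EH(\bar\xi_i)-\mathbb EH(\xi_i^\circ)|\le A\zeta b^{-2-\tau}\min\{\mathbb EH(\bar\xi_i),\mathbb EH(\xi_i^\circ)\}.$$
Each replacement therefore changes the expectation by a factor of at most $1+A\zeta b^{-2-\tau}$ in either direction.

Write $\mathbb E^\circ$ for expectation under the final array. Its columns are independent and $F_f$ is affine in each variable, so $\mathbb E^\circ F_f(u^\pm)=F_f(\mathbb E^\circ u^\pm)$. By (4.5),
$$e^{-Ck^9\delta}\le\frac{\mathbb EF_f(u^\pm)}{F_f(\mathbb E^\circ u^\pm)}\le e^{Ck^9\delta}.\tag{5.5}$$

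*Step 3. The marginals.* In the final array, $v_j=1-m/n\ge1/2$ and $w_j=\sqrt{v_j}\,U_{n-m}$. Let $G$ be an independent variable with distribution function $g$. By (4.1), (4.3) and $\beta^{-1/2}=\varepsilon/k$,
$$\begin{aligned}
\mathbb E^\circ u_j^+&\le\mathbb P\Big(U_{n-m}>z_j-\frac{2(|G|+\log\beta)}{\beta y}\Big)\\
&\le(1+An^{-1/3})\,\bar\Phi(z_j)\,\mathbb Ee^{2(|G|+\log\beta)/\beta}\le e^{A\varepsilon/k}\bar\Phi(z_j).
\end{aligned}$$
When $m=0$ and $z_j=x$, (4.3) and the Mills ratio bound also give
$$\mathbb E^\circ u_j^-\ge\mathbb P(G<\log\beta)\,\mathbb P\Big(U_n>x+\frac{2\log\beta}{\beta y}\Big)\ge e^{-A\varepsilon/k}q.\tag{5.6}$$
The first of these estimates, with (4.4) and (5.5), shows that
$$\mathbb EF_f(u^+)\le e^{A\varepsilon+Ck^9\delta}F_f(\bar\Phi(z_1),\dots,\bar\Phi(z_p)).\tag{5.7}$$

*Step 4. Removing the smoothing.* Off $\mathcal V$, every $j\in J$ has $u_j^+\ge\beta/(1+\beta)$. By (4.4), $f(J)\le(1+1/\beta)^{2k}F_f(u^+)$ there. Combining this with (5.7), (5.4) and the second inequality in (4.4) proves (i).

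For (ii), take $m=0$ and $z_j=x$ for all $j$. Let $F_0$ correspond to $f(I)=\mathbf 1\{|I|\ge k\}$, and let $F_j$ correspond to $f(I)=\mathbf 1\{|I|\ge k,\ j\in I\}$. These functions $f$ are admissible.

Off $\mathcal V$, every $j\notin J$ has $u_j^-\le2u_j^+/\beta$. If $|J|<k$, then every set of size at least $k$ contains such an index $j$. Since $u^-\le u^+$, it follows that
$$F_0(u^-)\le\mathbf 1\{\bar T_{(k)}>x\}+\mathbf 1_{\mathcal V}+\frac2\beta\sum_jF_j(u^+).\tag{5.8}$$
Let $N$ be binomial with parameters $p$ and $q$. Stopping at the $k$th success shows that
$$\sum_jF_j(q,\dots,q)=\mathbb E(N;N\ge k)\le(k+pq)Q\le\frac{3k}\varepsilon Q.$$
Take expectations in (5.8) and use (4.4) and (5.4)–(5.7). This gives
$$\frac{\mathbb P(\bar T_{(k)}>x)}Q\ge e^{-A\varepsilon-Ck^9\delta}-\varepsilon-6\varepsilon e^{A\varepsilon+Ck^9\delta}.$$
Part (i) bounds the same ratio above by $e^{A\varepsilon+Ck^9\delta}$. These two bounds and (4.13) prove (ii). ∎
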